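# The cost of positive coefficients in multi-linear representations of distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** A multi-linear representation (MLR) writes a distribution as a weighted sum of terms. Roth and Samdani (2009) learn only MLR with positive coefficients, because validity is otherwise hard to verify. We ask how many terms this restriction costs when, as in density estimation, an error $\varepsilon$ is allowed.

For valid MLR over Boolean variables with $t$ terms of bounded size, removing the negative coefficients exactly takes $2^{\Theta(t)}$ terms in the worst case. We show that removing them up to total variation error $\varepsilon$ takes $\exp\big(\tilde\Theta(\sqrt{t\log(1/\varepsilon)})\big)$ terms, throughout the range from constant to exponentially small $\varepsilon$. Our main contribution is the upper bound. It implies that at constant or polynomially small error, no use of negative coefficients is essentially more powerful than squaring a linear form.

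**Keywords** Multi-linear polynomials · Mixtures of subcubes · Subtractive mixtures · Density estimation

## 1 Introduction

Roth and Samdani (2009) proposed learning a distribution directly as a multi-linear polynomial, which supports exact inference in time linear in its size. One of the classes they study consists of the MLR whose terms have a fixed small size $k$. They prove that checking whether a polynomial is non-negative is NP-hard, and therefore require all coefficients to be positive. They note that this can enlarge the representation, and defer the size of the blow-up to later work.

For exact representation with $k\ge2$, the blow-up is as bad as it can be. An MLR with $t$ terms of size $k$ involves at most $kt$ variables, so its table is a positive MLR with $2^{O(t)}$ terms, and $2^{\Omega(t)}$ terms can be necessary. A learner, however, only needs to come close to its target. In this paper we determine the blow-up under approximation.

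Let $N_k(t,\varepsilon)$ be the least $N$ such that every distribution given by an MLR with at most $t$ terms of size at most $k$ is within total variation distance $\varepsilon$ of a distribution given by a positive MLR with at most $N$ terms, of any size. For every fixed $k\ge2$, all large $t$ and $e^{-t}\le\varepsilon\le1/50$, we prove

$$\Omega\left(\sqrt{\frac{t\ln(1/\varepsilon)}{\ln t}}\right)\ \le\ \ln N_k(t,\varepsilon)\ \le\ O_k\left((\ln t)^{k^2+7}\sqrt{t\ln(1/\varepsilon)}\right).$$

The upper bound assumes nothing about why the given polynomial is non-negative. In particular, it need not be a sum of squares. For terms of unbounded size we obtain a subexponential bound that is not known to be tight.

### 1.1 Related work

That subtraction can give exponential savings goes back to Valiant (1980). Loconte et al. (2024, 2025) prove such separations for probabilistic circuits, using squares and sums of squares. These works exhibit particular hard distributions, whereas our main theorem limits the saving for every distribution in a class. We know of no earlier upper bound on $N_k(t,\varepsilon)$ better than $2^{O(t)}$, even for $k=2$ and constant $\varepsilon$.

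Positive MLR with short terms are known in complexity theory as *conical juntas*. They are dual to the locally consistent distributions of the Sherali–Adams hierarchy (Chan et al. 2016; Göös et al. 2016; Kothari et al. 2017). The exponential cost of exact conversion is essentially a consequence of the lower bounds of Grigoriev (2001) and Schoenebeck (2008), which we also use. Average-case approximation of a particular family of non-negative quadratics by sums of squares is studied by Lee et al. (2016).

Several ideas in our proof have precedents. Conditioning a local distribution until an entropy potential is exhausted is the method of correlation rounding (Barak et al. 2011; Jain et al. 2019). Chan et al. (2016) use a related entropy argument. O'Donnell and Schramm (2019) showed that local consistency has global spectral consequences; see also Hopkins et al. (2020) and Kothari and Lin (2026). Our rounding step is a higher-degree relative of the truncated Gaussian rounding of Charikar and Wirth (2004). The approximation guarantees in these works concern an optimum or a free energy. Here the whole function must be approximated, with an error that may be exponentially small.

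## 2 Preliminaries

We write Boolean variables as $x\in\{-1,1\}^n$. Unless another distribution is indicated, expectations and norms refer to uniform $x$. A *term* of size $d$ is a product of $d$ literals $(1\pm x_i)/2$ on distinct variables, that is, the indicator of a subcube. An MLR is a real linear combination of terms, and it is *positive* if no coefficient is negative. We identify a distribution $P$ with its *density* $f=2^nP$. Thus validity means $f\ge0$ and $\mathbb Ef=1$, and total variation distance is half the $L_1$ distance. Throughout, $k\ge2$ is fixed.

Let $\mathcal K_d$ be the cone of positive MLR with terms of size at most $d$, and let $\operatorname{dist}(f,\mathcal K_d)$ be the $L_1$ distance from $f$ to it. For a function $h$ and a subcube $C$, write $h(C)=\mathbb E[h\mid C]$. We call $h$ *$d$-locally non-negative* if $h(C)\ge0$ whenever $C$ fixes at most $d$ variables. Linear programming duality gives

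$$\operatorname{dist}(f,\mathcal K_d)=\max\{-\mathbb E[fh]:\ |h|\le1,\ h\text{ is $d$-locally non-negative}\}.\tag{1}$$

Every function has an expansion $f=\sum_U\hat f(U)x^U$, where $x^U=\prod_{i\in U}x_i$. We put $W(f)=\sum_{U\neq\emptyset}|\hat f(U)|$. Fixing variables does not increase $W(f)$.

A *$T$-family* is a collection $\mathcal U$ of fewer than $T$ non-empty sets of size at most $k$ that is closed under taking non-empty subsets. It involves fewer than $T$ variables. It is a *$(T,\Delta)$-family*, for an integer $1\le\Delta\le T$, if each variable lies in at most $\Delta$ of its members. A function is *supported on* $\mathcal U$ if $\hat f(U)=0$ for all non-empty $U\notin\mathcal U$.

A density $f$ with $t$ terms of size at most $k$ is supported on a $T$-family with $T=2^kt$. Since $|\hat f(U)|\le\mathbb Ef=1$, it satisfies

$$0\le f\le T.\tag{2}$$

We use two standard inequalities. First, a polynomial $g$ of degree at most $j$ in independent uniform signs, or in independent standard Gaussians, satisfies

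$$\|g\|_\tau\le(\tau-1)^{j/2}\|g\|_2\qquad(\tau\ge2)\tag{3}$$

(O'Donnell 2014, Chaps. 9 and 11). Second, the variational formula for relative entropy, applied to the indicator of an event $E$, gives

$$\mu(E)\le \mathrm{KL}(\mu\|\nu)+\ln\big(1+(e-1)\nu(E)\big)\le \mathrm{KL}(\mu\|\nu)+2\nu(E).\tag{4}$$

## 3 Limits on compactness: constant and small error

In this section we construct MLR with terms of size 2 that are hard to approximate with positive coefficients. It is enough to rule out approximation by short terms.

**Lemma 1** *If $f$ is a density and $\operatorname{dist}(f,\mathcal K_d)\ge\delta$, then every positive MLR distribution within total variation distance $\delta/6$ of $f$ has at least $\delta2^d/(3\max f)$ terms.*

*Proof* Let $q$ be such a density with $N$ terms. Its terms of size greater than $d$ are supported on a set $E$ of uniform measure at most $N2^{-d}$. Their total mass is at most $\mathbb E[q1_E]\le N2^{-d}\max f+\delta/3$. Deleting them leaves a member of $\mathcal K_d$, so $\delta\le2\delta/3+N2^{-d}\max f$. □

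### 3.1 Constant error

Consider $f=S^2/n$, where $S=x_1+\dots+x_n$. This density has at most $(n+1)^2$ terms. Put $u=2/\sqrt n$ and $\beta=(\cos u)^{3n/4}$.

On a subcube that fixes at most $n/4$ variables, the average of $\cos uS$ has absolute value at most $\beta$. Hence $h=(\beta+\cos uS)/(1+\beta)$ is feasible in (1) for $d=\lfloor n/4\rfloor$. Differentiating $\mathbb E\cos uS=\cos^nu$ twice gives

$$\mathbb E[f\cos uS]=\cos^nu-(n-1)\cos^{n-2}u\,\sin^2u\longrightarrow-3e^{-2}.$$

Thus $-\mathbb E[fh]$ tends to $(3e^{-2}-e^{-3/2})/(1+e^{-3/2})>0.14$. By Lemma 1, error $1/50$ requires $2^{\Omega(n)}$ terms, which is $2^{\Omega(\sqrt t)}$.

### 3.2 Small error

For smaller errors we couple many squares through a system of parity equations. We use the following result of Grigoriev (2001) and Schoenebeck (2008).

There are constants $c_0,c_1>0$ such that, for every large $r$, there is an unsatisfiable system of at most $c_1r$ equations

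$$e:\quad z_a+z_b+z_c\equiv\beta_e\pmod2,\qquad z\in\{0,1\}^r,$$

each on three distinct variables, together with a linear functional on the polynomials of degree at most $c_0r$. The functional maps 1 to 1, is non-negative on terms of size at most $c_0r$, and vanishes on the indicator that any given equation is violated.

The functional has absolute value at most 1 on each parity in its domain. We can therefore write it as $g\mapsto\mathbb E_z[\varphi g]$ with $|\varphi|\le2^r$.

Take one block of $m$ variables for each unknown and one for each equation, where $m$ is even and at least a large constant $m_0$. There are $L\le(c_1+1)r$ blocks. Let $S_j$ be half the sum of the variables in block $j$, which is an integer. Define

$$F=\sum_e(S_a+S_b+S_c-2S_e-\beta_e)^2-1.$$

The system is unsatisfiable, so the squares cannot all vanish and $F\ge0$. Also $0<\mathbb EF\le2Lm$, and $F$ has at most $25Lm^2$ terms of size at most 2.

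Extend each $z\in\{0,1\}^r$ to all blocks by $z_e=\lfloor(z_a+z_b+z_c)/2\rfloor$. Let $\nu_z$ be the density of the uniform distribution on $\{x:S_j=z_j\text{ for all }j\}$. These sets are disjoint, and $\nu_z\le m^L$. On the support of $\nu_z$, the value $F+1$ is the number of equations violated by $z$. Consequently

$$h=\mathbb E_z\big[(\varphi(z)+2^{-r})\nu_z\big]$$

satisfies $|h|\le2m^L$ and $\mathbb E[Fh]\le-1+L2^{-r}\le-1/2$.

We claim that $h$ is $d$-locally non-negative for $d=\lfloor\xi c_0rm/6\rfloor$, where $\xi\le1/4$ is a small constant. Let $C$ fix at most $d$ variables. Its probability under $\nu_z$ is a product $\prod_jp_j(z_j)$ over the blocks. At most $c_0r/6$ blocks have more than $\xi m$ fixed variables. In any other block, with $u$ variables fixed to $1$ and $v$ fixed to $-1$,

$$\frac{p_j(1)}{p_j(0)}=\frac{1-2v/m}{1-2u/(m+2)}\in\Big[1-2\xi,\ \frac1{1-2\xi}\Big].$$

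The probability of $C$ therefore has the form $\Gamma(z)\prod_j(1+\psi_j(z))$. Here $\Gamma\ge0$ depends on at most $c_0r/2$ unknowns, and each $\psi_j\in[0,4\xi]$ depends on at most three.

Expand this product. A summand with at most $c_0r/6$ factors $\psi_j$ is a non-negative function of at most $c_0r$ unknowns, so its inner product with $\varphi$ is non-negative. The other summands together contribute at least $-2^{r+L}(4\xi)^{c_0r/6}\,\mathbb E\Gamma$, which is at least $-2^{-r}\mathbb E\Gamma$ if $\xi$ is small enough. The added constant $2^{-r}$ in $h$ contributes at least $2^{-r}\mathbb E\Gamma$. This proves the claim.

By (1), the density $F/\mathbb EF$ has distance at least $1/(8Lm^{L+1})\ge6m^{-2L}$ from $\mathcal K_d$. By Lemma 1 and (2), error $m^{-2L}$ requires $2^{\Omega(rm)}$ terms, provided $m_0$ is large enough.

Given $t$ and $\varepsilon\ge e^{-t}$, take

$$r=\Big\lfloor\frac{\ln(1/\varepsilon)}{2(c_1+1)\ln t}\Big\rfloor.$$

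If $r$ is too small for the construction, then $\ln(1/\varepsilon)=O(\ln t)$ and Sect. 3.1 suffices. Otherwise let $m$ be the largest even number with $25(c_1+1)rm^2\le t$. For large $t$ we have $m_0\le m\le t$, so $m^{-2L}\ge\varepsilon$, and $rm=\Omega(\sqrt{tr})$. For $\varepsilon=0$, take $m$ constant and $r=\Theta(t)$ instead. We have proved the following.

**Theorem 1** *For large $t$ and $e^{-t}\le\varepsilon\le1/50$,*

$$\ln N_k(t,\varepsilon)=\Omega\Big(\sqrt{t\max\{1,\ \ln(1/\varepsilon)/\ln t\}}\Big).$$

*Moreover, $\ln N_k(t,0)=\Theta_k(t)$.*

## 4 Local distributions

By (1), the obstacles to approximation are objects that look like distributions on every small set of variables. We now show that such an object cannot be an obstacle if it has high entropy on every small set and the target function is not too close to zero.

Fix a $(T,\Delta)$-family $\mathcal U$, and ignore variables that do not occur in it. Put

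$$\ell=\ln(4T),\qquad w=k\lceil T/\Delta\rceil,\qquad\theta=a_k\ell^{-(k^2+4)},\qquad\rho=\theta/\Delta,\tag{5}$$

where $0<a_k\le1/(8k)$ is a constant chosen in Sect. 4.2.

A *local distribution* $\mu$ consists of distributions $\mu_R$ on $\{-1,1\}^R$, for $|R|\le w$, that agree on their common variables. It is *regular* if

$$\mathrm{KL}(\mu_R\,\|\,\text{uniform})\le\rho|R|\qquad\text{for all }|R|\le w.$$

Its moments are $A_U=\mathbb E_{\mu_U}x^U$. For $f$ supported on $\mathcal U$, we put $\mu(f)=\hat f(\emptyset)+\sum_{U\in\mathcal U}\hat f(U)A_U$.

### 4.1 Bounding the moments

**Lemma 2** *If $\mu$ is regular and $|R|\le w$, then $\sum_{U\in\mathcal U,\,U\subseteq R}A_U^2\le144\ell^2\rho|R|$.*

*Proof* We work in the distribution $\mu_R$. First consider a polynomial $g=\sum_jc_jx^{V_j}$ on $R$ with at most $\Delta$ distinct monomials, of degree at most $k$, and with $\sum_jc_j^2=1$. We show that

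$$\mathbb E_\mu g^2\le72\ell^2.\tag{6}$$

We use Maurey's sampling argument (Pisier 1981). Fix $1\le\lambda\le\sqrt\Delta$. Draw $s=\lceil2\Delta\ell/\lambda^2\rceil\le3\Delta\ell/\lambda^2$ indices $j$ independently, with probabilities proportional to $|c_j|$. Let $\tilde g$ be the average of the corresponding functions $\|c\|_1\operatorname{sign}(c_j)x^{V_j}$. Since $\|c\|_1\le\sqrt\Delta$, Hoeffding's inequality gives, for each $x$,

$$\Pr\big[|\tilde g(x)-g(x)|\ge\lambda\big]\le2e^{-\ell}\le\frac1{2\lambda^2}.$$

Each $\tilde g$ depends on at most $ks$ variables of $R$. Apply (4) on those variables to the event $|\tilde g|\ge2\lambda$, and average over $\tilde g$. Under the uniform distribution, $|g|\ge\lambda$ has probability at most $1/\lambda^2$. Therefore

$$\mu(|g|\ge3\lambda)\le\frac1{2\lambda^2}+\rho ks+2\Big(\frac1{2\lambda^2}+\frac1{\lambda^2}\Big)\le\frac{7\ell}{\lambda^2}.$$

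Since $|g|\le\sqrt\Delta$, integration gives $\mathbb E_\mu g^2\le9+63\ell\ln\Delta$, which proves (6).

Now order $R$. Let $\alpha_i^2$ be the sum of $A_U^2$ over the members $U\subseteq R$ of $\mathcal U$ whose last element is $i$. If $\alpha_i>0$, put $g_i=\sum(A_U/\alpha_i)x^{U\setminus i}$, summing over the same sets. Let $b_i$ be the conditional mean of $x_i$ given the earlier variables. Then

$$\alpha_i=\mathbb E_\mu[x_ig_i]=\mathbb E_\mu[b_ig_i],$$

so (6) gives $\alpha_i^2\le72\ell^2\,\mathbb E_\mu b_i^2$. By the chain rule and Pinsker's inequality, $\sum_i\mathbb E_\mu b_i^2\le2\rho|R|$. □

Because $\mathcal U$ has few members, this local bound implies a global one. Let $B=(B_U)$ be an array indexed by the members of $\mathcal U$ of size at least 2. For $p,p'\ge1$ with $p+p'\le k$, its *flattening* $B^{p,p'}$ is a matrix with rows indexed by $p$-tuples of variables and columns by $p'$-tuples. An entry equals $|B_U|$ if its $p+p'$ indices are distinct and form a set $U\in\mathcal U$, and equals zero otherwise.

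Let $\|B\|_*$ be the largest operator norm of a flattening. This is a norm, since the operator norm is monotone on non-negative matrices. Each flattening has at most $k!\Delta$ non-zero entries in any row or column, and at most $k!T$ in all.

**Lemma 3** *The moments of a regular $\mu$ satisfy $\|A\|_*=O_k(\ell^2\sqrt\theta)$.*

*Proof* Let $M$ be a flattening of $A$. Put $s_0=\lceil T/\Delta\rceil$ and $\sigma=144\,k\,k!\,\ell^2\rho$. A submatrix with at most $s\le s_0$ rows and at most $s$ columns involves at most $ks\le w$ variables. By Lemma 2, its squared entries sum to at most $\sigma s$.

Consider any $a\times b$ submatrix, where by symmetry $a\le b$. Cutting it into blocks of side at most $s_0$ if necessary, we see that its squared entries sum to at most $2\sigma b(1+a/s_0)$. It has at most $k!\min\{\Delta a,T\}$ non-zero entries. By Cauchy–Schwarz, the square of the sum of its entries is at most

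$$2\sigma k!\,(\Delta ab+Tab/s_0)\le4\sigma k!\,\Delta\,ab.\tag{7}$$

We pass to the operator norm in the usual way (cf. Bollobás and Nikiforov 2004). It suffices to test $M$ on non-negative unit vectors with at most $k!T$ non-zero coordinates. Sort such a vector as $u_1\ge u_2\ge\cdots$, and write $u=\sum_j(u_j-u_{j+1})1_{\{1,\dots,j\}}$. Then

$$\sum_j(u_j-u_{j+1})\sqrt j\le\sum_j\frac{u_j}{\sqrt j}\le\sqrt{1+\ln(k!T)}.$$

Decomposing both test vectors and applying (7) gives

$$\|M\|\le2(1+\ln(k!T))\sqrt{\sigma k!\Delta}=O_k(\ell^2\sqrt\theta).\qquad\square$$

### 4.2 Matching the moments

Next we construct random variables on a single probability space with the same moments as $\mu$ on $\mathcal U$. It is convenient to prescribe their joint cumulants.

**Lemma 4** *There is a constant $\gamma_k>0$ with the following property. If $\|\kappa\|_*\le\gamma_k$, then there are polynomials $Y_i$ of degree at most $k$ in independent standard Gaussians such that $\mathbb EY_i=0$, $\mathbb EY_i^2\le2$, and the joint cumulant of $(Y_i)_{i\in U}$ is $\kappa_U$ for every $U\in\mathcal U$ with $|U|\ge2$.*

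*Proof* Let $G_i$ be independent standard Gaussians. For an array $B$ with $\|B\|_*\le1$, put

$$Y_i=G_i+\sum_{U\in\mathcal U:\ i\in U,\ |U|\ge2}\frac{B_U}{|U|}\,G^{U\setminus i}.$$

These variables are centered. Row $i$ of $B^{1,p-1}$ has norm at most 1, so $\mathbb EY_i^2\le1+\sum_{p\ge2}p^{-2}\le2$. Let $\Phi(B)$ be the array of their joint cumulants. We claim that, for a constant $C_k$,

$$\|\Phi(B)-B\|_*\le C_k\|B\|_*^2.\tag{8}$$

Regard the part of $B$ of order $p$ as a symmetric tensor that vanishes on repeated indices and outside $\mathcal U$. The diagram formula for Gaussian polynomials (Peccati and Taqqu 2011) says that a joint cumulant is the sum over the connected pairings in Wick's formula. Thus the cumulant of $Y_{i_1},\dots,Y_{i_l}$ is a sum of $O_k(1)$ diagrams of the following form.

There is one vertex for each position $v=1,\dots,l$. It is either *plain* and carries the identity matrix, or it carries the order-$p$ tensor of $B$ divided by $p!$, for some $2\le p\le k$. One index of the vertex is free and equals $i_v$. The other indices are paired between distinct vertices and summed over, and the resulting graph is connected.

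If all vertices are plain, then $l=2$ and the diagram vanishes because $i_1\ne i_2$. If exactly one vertex is not plain, connectedness forces it to have order $l$ and to be paired with each of the others. There are $l\cdot(l-1)!$ such diagrams, and together they contribute $B_U$.

Consider a diagram with at least two vertices that are not plain. Replace all tensor entries by their absolute values, and let the free indices range over all tuples. This can only increase the entries of a flattening. A flattening splits the vertices into a non-empty set of *row vertices* and a non-empty set of *column vertices*. We bound its norm by an input–output ordering, as in Mingo and Speicher (2012).

List the row vertices first, in decreasing order of graph distance from the set of column vertices. Then list the column vertices, in increasing order of distance from the set of row vertices. Every row vertex has a later neighbor, and every column vertex has an earlier one. Direct all edges forward, and regard free row indices as incoming and free column indices as outgoing.

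Every vertex now has both an incoming and an outgoing index. It is therefore a matrix of norm 1 if it is plain, and of norm at most $\|B\|_*$ otherwise. The diagram is the product of these matrices in the listed order, each tensored with an identity on the remaining indices. Its norm is at most $\|B\|_*^2$, which proves (8).

Choose $\gamma_k\le1/2$ with $4C_k\gamma_k\le1$. By (8), the continuous map $B\mapsto\kappa+B-\Phi(B)$ sends the ball $\|B\|_*\le2\gamma_k$ into itself. By Brouwer's theorem it has a fixed point, and there $\Phi(B)=\kappa$. □

**Lemma 5** *If the constant $a_k$ in (5) is small enough, then every regular $\mu$ and every $f$ supported on $\mathcal U$ satisfy*

$$\mu(f)\ge\min f-\frac{W(f)}{2T}.$$

*Proof* Define the formal cumulants of $\mu$ by

$$K_U=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}A_V,$$

where $\pi$ ranges over the partitions of $U$. Pinsker's inequality gives $|A_V|\le\sqrt{2k\rho}\le1/2$. For $|U|\ge2$, each entry $K_U-A_U$ is therefore $O_k(\rho)$. Bounding row and column sums gives $\|K-A\|_*=O_k(\rho\Delta)=O_k(\theta)$. By Lemma 3, $\|K\|_*=O_k(\ell^2\sqrt\theta)$.

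Put $\tau=3k\ell$, $\delta=1/(4e\tau^{k/2})$ and $\kappa_U=\delta^{-|U|}K_U$. Then

$$\|\kappa\|_*=O_k\big(\ell^{k^2/2+2}\sqrt\theta\big)=O_k(\sqrt{a_k}).$$

We choose $a_k$ so that this is at most $\gamma_k$.

Take $Y$ from Lemma 4, and put $Z_i=A_{\{i\}}+\delta Y_i$. The cumulants of $Z$ on $\mathcal U$ are the $K_U$. Since $\mathcal U$ is closed under subsets, the moments of $Z$ on $\mathcal U$ are the $A_U$. Evaluating the multi-linear polynomial $f$ at $Z$ thus gives $\mathbb Ef(Z)=\mu(f)$.

By (3), $\|\delta Y_i\|_\tau\le1/(2e)$. Hence the event $E$ that some $|Z_i|$ exceeds 1 has probability at most $Te^{-\tau}\le1/(64T^2)$. Also $\|Z_i\|_{2k}\le1$, so $\|Z^U\|_2\le1$ for all $U\in\mathcal U$.

Outside $E$, the value $f(Z)$ is an average of values of $f$ on $\{-1,1\}^n$, so it is at least $\min f$. The absolute values of the coefficients of $f-\min f$ sum to at most $2W(f)$. By Cauchy–Schwarz,

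$$\mu(f)-\min f\ge-2W(f)\sqrt{\Pr[E]}\ge-\frac{W(f)}{4T}.\qquad\square$$

## 5 Removing the negative coefficients

We now prove the upper bound. Lemma 5 has an error of order $1/T$, whereas $\varepsilon$ may be exponentially small. The construction therefore has two parts. We first split the cube into pieces on which $f$ is large enough to absorb this error, and then approximate $f$ on each piece.

### 5.1 Splitting into smooth pieces

Call $f$ *smooth* if $\min f\ge W(f)/T$.

**Lemma 6** *Let $f\ge0$ be supported on a $(T,\Delta)$-family. For every $j\ge1$ there is a decision tree of depth at most $j\Delta$ such that the leaves on which $f$ is not smooth have total uniform measure at most $(1-9^{-k})^j$.*

*Proof* Let $g$ be the restriction of $f$ to the current node. If $g$ is smooth, stop. Otherwise let $M>0$ be the largest $|\hat g(U)|$ with $U\neq\emptyset$, and let $i$ belong to a set attaining it. Write $g=x_ia+b$, where $a$ and $b$ do not depend on $x_i$. Then $\|a\|_2\ge M$, and $b\ge|a|$ because $g\ge0$.

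The function $x_ia$ depends only on $x_i$ and the $x_{i'}$ with $\{i,i'\}\in\mathcal U$. There are at most $\Delta$ such variables, and we query them all.

By (3), $\mathbb Ea^4\le9^{k-1}(\mathbb Ea^2)^2$. The Paley–Zygmund inequality gives $\Pr[|a|\ge M/2]\ge\frac9{16}9^{1-k}$. Since $x_i$ is independent of $a$, we have $x_ia\ge M/2$ with probability at least $9^{-k}$.

On a subcube where this happens, $g\ge x_ia+|a|\ge M$ everywhere, while $W\le TM$. So the restriction is smooth. Repeat the step up to $j$ times on the remaining subcubes. □

### 5.2 Approximating a smooth piece

**Lemma 7** *Let $f$ be smooth and supported on a $(T,\Delta)$-family. Let $0<\eta<1$ and $\Lambda=\ln(8T^2/\eta)$. Then $\operatorname{dist}(f,\mathcal K_d)\le\eta\,\mathbb Ef$ for some*

$$d=O_k\big(\ell^{k^2+5}\Delta\Lambda+\ell T/\Delta\big).$$

*Proof* Constant $f$ is trivial, so scale $f$ to have $W(f)=1$ and $\min f\ge1/T$. With $w$ and $\rho$ as in (5), put

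$$J=\lceil\log_2(8T)\rceil,\qquad d=\lceil J(2\Lambda/\rho+w)\rceil+w.$$

Let $h$ be feasible in (1). We must show that $-\mathbb E[fh]\le\eta\,\mathbb Ef$.

If $C$ fixes at most $d-w$ variables and $h(C)>0$, then

$$\mu^C_R(y)=2^{-|R|}\,\frac{h(C\cap\{x_R=y\})}{h(C)}$$

defines a local distribution on the free variables of $C$. It satisfies $\mathbb E[fh\mid C]=h(C)\,\mu^C(f|_C)$. All its moments lie in $[-1,1]$, so

$$\mathbb E[fh\mid C]\ge-h(C).\tag{9}$$

If $h(C)=0$, then $h$ has average zero on every subcube of $C$ fixing at most $w$ further variables, and both sides of (9) vanish. If $\mu^C$ is regular, Lemma 5 improves (9) to

$$\mathbb E[fh\mid C]\ge\frac{h(C)}{2T}.\tag{10}$$

Put $h_0=\mathbb Eh$. If $h_0\le\eta/T$, then (9) applied to the whole cube finishes the proof. So assume $h_0>\eta/T$, and call $C$ *light* if $h(C)<h_0/(8T)$.

Run the following process from the whole cube. Stop if $C$ is light or $\mu^C$ is regular. Otherwise take the first set $R$ that violates regularity, draw $y$ from $\mu^C_R$, and fix $x_R=y$. The process follows a decision tree, and it reaches a node $C$ with probability $\Pr[x\in C]\,h(C)/h_0$.

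In each step, the expected increase of $\ln h(C)$ is exactly $\mathrm{KL}(\mu_R^C\|\text{uniform})$, which exceeds $\rho|R|$. We always have $\ln h(C)\le0$, and $\ln h(C)\ge-\Lambda$ when $C$ is not light.

Divide the process into phases, ending a phase when the process stops or at least $2\Lambda/\rho$ variables have been fixed during that phase. By the preceding paragraph, the expected number of variables fixed in a phase is at most $\Lambda/\rho$, whatever its starting node. By Markov's inequality, the process survives each phase with probability at most $1/2$. A phase fixes at most $2\Lambda/\rho+w$ variables, so we can run $J$ phases within depth $d-w$. We then cut the process off.

The probability of being cut off is at most $2^{-J}\le1/(8T)$. The probability of ending at a light leaf is at most $1/(8T)$, by the formula for reaching a node. At all other leaves (10) applies. Summing (9) and (10) over the leaves gives

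$$\frac{\mathbb E[fh]}{h_0}\ge\Big(1-\frac1{4T}\Big)\frac1{2T}-\frac1{4T}\ge0.\qquad\square$$

### 5.3 Summary of the construction

**Theorem 2** *Let $t\ge2$ and $0<\varepsilon\le1/2$. Every distribution given by an MLR with at most $t$ terms of size at most $k$ is within total variation distance $\varepsilon$ of a positive MLR distribution whose terms have size*

$$O_k\Big((\ln t)^{k^2+5}\sqrt{t\ln(t/\varepsilon)}\Big).$$

*Consequently, $\ln N_k(t,\varepsilon)=O_k\big((\ln t)^{k^2+7}\sqrt{t\ln(1/\varepsilon)}\big)$.*

*Proof* Let $f$ be the density. It is supported on a $T$-family $\mathcal U$ with $T=2^kt$. Unused variables are uniform and independent of the rest, so we may assume $n<T$.

Put $\Lambda=\ln(16T^2/\varepsilon)$. If $\Lambda>T$, the table of $f$ has terms of size $n\le\sqrt{T\Lambda}$, which suffices. Otherwise put $\Delta=\lceil\sqrt{T/\Lambda}\rceil$ and proceed as follows.

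- Query every variable that lies in more than $\Delta$ members of $\mathcal U$. There are at most $kT/\Delta$ of them. On each resulting subcube, $f$ is supported on a $(T,\Delta)$-family.
- On each of these subcubes, apply Lemma 6 with $j=\lceil9^k\Lambda\rceil$. Replace $f$ by zero on the leaves where it is not smooth. By (2), this costs at most $Te^{-\Lambda}\le\varepsilon/2$ in $L_1$.
- On each smooth leaf, apply Lemma 7 with $\eta=\varepsilon/2$, and multiply the resulting positive MLR by the indicator of the leaf. The total $L_1$ error of this step is at most $(\varepsilon/2)\,\mathbb Ef=\varepsilon/2$.

The sum $q$ of these pieces is a positive MLR with $\|f-q\|_1\le\varepsilon$. Its terms have size at most

$$D=kT/\Delta+j\Delta+O_k\big(\ell^{k^2+5}\Delta\Lambda+\ell T/\Delta\big)=O_k\big(\ell^{k^2+5}\sqrt{T\Lambda}\big).$$

Normalizing $q$ changes it by $|\mathbb Eq-1|\le\varepsilon$ in $L_1$, so the resulting density is within total variation distance $\varepsilon$ of $f$. Finally, there are at most $(2T)^D$ terms of size at most $D$. □

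## 6 Consequences

### 6.1 Log-likelihood

Roth and Samdani measure accuracy by log-likelihood, and Theorem 2 holds for this measure as well. Let $q$ be a positive MLR density with $\|f-q\|_1\le\eta$, and put $q'=(1-\eta)q+\eta$. Then $\|f-q'\|_1\le3\eta$ and $f/q'\le T/\eta$.

The quantity $a\ln(a/b)-a+b$ is at most $(a-b)\ln(a/b)$ when $a\ge b$, and at most $b-a$ otherwise. Hence

$$\mathrm{KL}(f\|q')\le3\eta\big(1+\ln(T/\eta)\big).$$

This is at most $\varepsilon$ for some $\eta$ polynomial in $\varepsilon/T$. Thus the best positive MLR with terms of the size given in Theorem 2 has expected log-likelihood within $\varepsilon$ of that of the true distribution.

### 6.2 Terms of arbitrary size

When terms may be long, the natural measure of size is the total number of literals.

**Theorem 3** *Fix $\alpha>0$. Every distribution given by an MLR with $s$ literals in total is within total variation distance $\exp(-s^{1-\alpha})$ of a positive MLR distribution with $2^{o(s)}$ terms. Exact representation can require $2^{\Omega(s)}$ terms.*

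*Proof* The second statement follows from Theorem 1. For the first, fix $k$.

A term of size $u$ is constant on each of $u+1$ subcubes that partition the cube: read its literals until one fails. Take the common refinement of these partitions over all terms with $u>k$. Since $\ln(u+1)/u$ is decreasing, it has at most $(k+1)^{s/k}$ cells.

On each cell of positive probability, the conditional distribution is an MLR with at most $s+1$ terms of size at most $k$. Apply Theorem 2 on every such cell, and mix the results according to the probabilities of the cells. The logarithm of the number of terms is at most

$$\frac{s\ln(k+1)}k+O_k\big(s^{1-\alpha/2}(\ln s)^{k^2+7}\big),$$

where we may assume $\alpha<1$. Since $k$ is arbitrary, the best such bound is $o(s)$. □

## 7 Conclusion

We have determined the worst-case cost of restricting an MLR with bounded-size terms to positive coefficients, up to logarithmic factors in the exponent. The exponent is $\sqrt{t\log(1/\varepsilon)}$. At constant error the square of a linear form already attains it, and the full exponential cost appears only when nearly exponential accuracy is required.

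Our constants deteriorate with the size of the terms, so for long terms we have only Theorem 3. It remains open whether the square-root bound holds without any restriction on term size, and whether the logarithmic factors can be removed.
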